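# Source location in directed graphs in near-linear time for bounded demands

Claude

*Autonomous unpublished manuscript*

**Abstract**

A $(k,l)$-source of a digraph is a node set from which $k$ units of flow can be sent to any other node, and to which any other node can send $l$ units. Bárász, Becker and Frank showed that a smallest $(k,l)$-source can be found in $O(n^3m\log(n^2/m))$ time. For uncapacitated digraphs, parallel edges allowed, we give a deterministic algorithm with running time $O(K^2m\log^2 m)$, where $K=\max\{k,l\}$. For arbitrary capacities we show that $O(n)$ maximum flow computations suffice. Together, the two methods solve the uncapacitated problem in $m^{5/3+o(1)}$ time for all demands. Each of them also returns a family of disjoint deficient sets certifying optimality.

## 1 Introduction

Let $D=(V,A)$ be a digraph with $n$ nodes and $m\ge n$ edges, and let $k,l\ge0$ be demands with $K:=\max\{k,l\}>0$. In the **uncapacitated** case the demands are integers, and a nonempty set $R\subseteq V$ is a **$(k,l)$-source** if every node outside $R$ can be reached from $R$ along $k$ edge-disjoint paths and can reach $R$ along $l$ edge-disjoint paths. In the **capacitated** case the edges have nonnegative capacities, and flows of value $k$ and $l$ take the place of the paths. The source location problem asks for a source of minimum cardinality.

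A nonempty set is **in-deficient** if the edges entering it have total capacity below $k$, and **out-deficient** if those leaving it have total capacity below $l$. We allow $V$ itself to be deficient, so the sources are exactly the sets meeting all deficient sets. The optimum was characterized by Ito, Makino, Arata, Honami, Itatsu and Fujishige.

**Theorem 1.1** ([11]). *A smallest $(k,l)$-source has as many nodes as a largest family of pairwise disjoint deficient sets has members.*

The algorithm of [11] is polynomial only for fixed demands. Van den Heuvel and Johnson [10] solved the general problem with $O(n^3)$ tests of whether a given set is a source. Bárász, Becker and Frank [1] solved it with $O(n^2)$ rooted minimum cut computations, in $O(n^3m\log(n^2/m))$ time. Bernáth [2] accelerated their bottleneck step. His bound, which we quote from memory, is $O(n^2m\log(n^2/m))$, and we know of no later work on the running time. A directed minimum cut can now be found in randomized almost-linear time when the capacities are polynomially bounded integers [6]. Substituting this into [1] or [10] still leaves $n^2$ or $n^3$ calls.

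Our main result removes the factors of $n$ altogether.

**Theorem 1.2.** *In an uncapacitated digraph, a smallest $(k,l)$-source and a largest family of disjoint deficient sets can be computed deterministically in $O(K^2m\log^2m)$ time.*

This is near-linear for fixed or polylogarithmic demands. A second algorithm serves for large demands and for capacities.

**Theorem 1.3.** *For arbitrary capacities and demands, the same two objects can be computed with $O(n)$ maximum flow computations and $O(nm)$ further time. The total is $O(n^2m)$ in general, and $nm^{1+o(1)}$ for polynomially bounded integer capacities.*

**Corollary 1.4.** *In an uncapacitated digraph they can be computed deterministically in $m^{5/3+o(1)}$ time, whatever the demands.*

The algorithm of [1] first builds a tree on $V$ in which every solid set (defined in Section 2) is connected. We never build such a tree. To prove Theorem 1.2, we split the problem into independent blocks and show that each block needs only $O(k\log(2k))$ steps. A step looks for a node of a given solid set that lies in a whole family of other solid sets. We find this node by eliminating the others from a packing of spanning trees, so the candidates need not be tested one by one.

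Several tools come from earlier work. Solid sets are from [1], and the counting inequality in Lemma 5.2 is the one used in [1, 11] to prove the Helly property. The tree packings and the auxiliary digraph of Section 3 follow Gabow [8, 9]. Splitting off nodes within a tree packing was used by Bhalgat et al. [3], and the existence part of Theorem 3.4 is close to Lovász's results [13] on connectivity to and from a node. The vector $x$ of Section 4.1 is the usual device of connectivity augmentation [7]. Lemma 5.1 is the ancestor tree construction of Cheng and Hu [5].

### 1.1 Further notation and notions

We write $\varrho(X)$ and $\delta(X)$ for the total capacity of the edges entering and leaving $X$, and $\lambda(u,v)$ for the maximum value of a flow from $u$ to $v$. Thus $\lambda(u,v)$ is the least $\varrho(X)$ with $v\in X$ and $u\notin X$. The function $\varrho$ is submodular. For a vector $x$ on the nodes, $x(X):=\sum_{v\in X}x(v)$. Loops are discarded.

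For $U\subseteq V$, let $D[U]$ be the induced subgraph. The rooted digraph $D_U$ arises from $D[U]$ by adding a new node $r$ and, for each edge of $D$ entering $U$ at a node $v$, a copy $rv$ of that edge. Subsets of $U$ have the same in-degree in $D_U$ as in $D$. The **volume** $\operatorname{vol}(U)$ is $|U|$ plus the number of edges with head in $U$. Both digraphs can be built in $O(\operatorname{vol}(U))$ time. A set is **clean** if it includes no in-deficient set.

## 2 Solid sets and the one-sided problem

A nonempty set $Z\subseteq V$ is **in-solid** if $\varrho(Y)>\varrho(Z)$ for all nonempty $Y\subsetneq Z$. **Out-solid** sets are defined in the same way with $\delta$. Minimal in-deficient sets are in-solid. Every nonempty set $X$ includes an in-solid set $Z$ with $\varrho(Z)\le\varrho(X)$, namely a minimal minimizer of $\varrho$ over its nonempty subsets.

**Lemma 2.1.** *Let $Z$ be in-solid.*

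*(a) If $Z$ meets $W$ and $Z\not\subseteq W$, then $\varrho(W\cup Z)<\varrho(W)$.*

*(b) If $Z$ meets an in-solid set $Z'$, then $Z\cup Z'$ is in-solid.*

*(c) If $Z\subseteq U$, then $Z$ is in-solid in $D[U]$.*

*Proof.* Part (a) follows from submodularity and $\varrho(W\cap Z)>\varrho(Z)$. For (b), let $W$ minimize $\varrho$ over the nonempty subsets of $Z\cup Z'$. By (a), $W$ includes whichever of $Z,Z'$ it meets, so $W=Z\cup Z'$. For (c), deleting an edge that enters $Z$ lowers $\varrho(Z)$ at least as much as it lowers the in-degree of any subset of $Z$. •

By (b), the maximal in-solid subsets of $U$ are disjoint, as was shown in [1]. We call the in-deficient ones among them the **parts** of $U$. Every in-solid, in-deficient subset of $U$ lies in a part, and $U$ is clean exactly when it has no part.

**Lemma 2.2** ([1, Lemma 3.1]). *If an in-solid set and an out-solid set intersect, then one of them includes the other.*

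### 2.1 Separating the two demands

The **in-problem** for a set $U$ asks for a set $R\subseteq U$ and a family $\mathcal M$ of disjoint minimal in-deficient subsets of $U$ such that $U-R$ is clean and $|R|=|\mathcal M|$. Such a family is necessarily of maximum size. The **out-problem** is the in-problem in the reversed digraph, with demand $l$.

**Algorithm for computing a smallest $(k,l)$-source**

INPUT: A digraph $D$ and demands $k,l$.
OUTPUT: A source, and a family of equally many disjoint deficient sets.

(S1) Solve the out-problem for $V$. Let $\mathcal Y$ be the resulting family.

(S2) Decide which members of $\mathcal Y$ are clean by solving the in-problem for each. Let $F$ be the union of the clean ones.

(S3) Solve the in-problem for $V-F$, obtaining $R_1$ and $\mathcal M_1$.

(S4) Solve the out-problem for $V-R_1$, obtaining $R_2$ and $\mathcal M_2$. Output $R_1\cup R_2$ and $\mathcal M_1\cup\mathcal M_2$.

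**Theorem 2.3.** *The set $R_1\cup R_2$ is a source, and no member of $\mathcal M_1$ meets a member of $\mathcal M_2$.*

*Proof.* By (S4), $R_1\cup R_2$ meets every out-deficient set. Let $P$ be a minimal in-deficient set disjoint from $R_1$. By (S3), $P$ meets a clean $Y\in\mathcal Y$. Since $P\not\subseteq Y$, Lemma 2.2 gives $Y\subseteq P$. Hence $P$ is met as well.

Suppose that $P\in\mathcal M_1$ meets $Y'\in\mathcal M_2$. The set $P$ contains a node of $R_1$ and $Y'$ does not, so $Y'\subsetneq P$. As $\mathcal Y$ is of maximum size, $Y'$ meets some $Y\in\mathcal Y$, and this $Y$ is comparable with $P$. The inclusion $P\subseteq Y$ would contradict the minimality of $Y$. So $Y\subsetneq P$, and $Y$ is clean by the minimality of $P$. Then $Y\subseteq F$, although $P$ avoids $F$. •

It remains to solve the in-problem, for $k>0$. From now on, *solid* and *deficient* mean in-solid and in-deficient.

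Every node $v\in U$ with $\varrho(v)<k$ can be put into $R$, recorded as a singleton in $\mathcal M$, and removed from $U$. We assume that this has been done. In the uncapacitated case it follows that

$$k|X|\le\operatorname{vol}(X)\qquad\text{for all }X\subseteq U.\tag{1}$$

Sections 3 and 4 treat this case.

## 3 Solid sets and spanning trees

Consider a digraph on $U+r$ with no edge entering $r$. A **$j$-packing** consists of $j$ edge-disjoint spanning trees, orientations being ignored, whose union has exactly $j$ edges entering each node of $U$.

**Theorem 3.1** (Edmonds; Gabow [8]). *A $j$-packing exists if and only if every nonempty subset of $U$ has in-degree at least $j$. Given a $j$-packing in a digraph with $\mu$ nodes and edges, a $(j+1)$-packing, if one exists, can be found in $O(\mu\log\mu)$ time.*

The second assertion is one stage of Gabow's algorithm; see also [15].

**Lemma 3.2.** *Given a $j$-packing, the minimal nonempty subsets of $U$ of in-degree $j$ can be listed in $O(\mu\log\mu)$ time.*

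*Proof.* Let the trees be $T_1,\dots,T_j$, and call the remaining edges spare. A nonempty $X\subseteq U$ contains the heads of $j|X|$ tree edges and induces at most $j(|X|-1)$ of them. So $X$ has in-degree $j$ exactly when no spare edge enters it and it induces a connected subgraph of every $T_i$.

Define an auxiliary digraph whose vertices are the nodes and the edges:

- each edge points to its two ends;
- each node points to the spare edges entering it;
- if $j\ge1$, each spare edge points to all edges of the $T_1$-path between its ends;
- each edge of $T_i$ points to all edges of the $T_{i+1}$-path between its ends, where $T_{j+1}:=T_1$.

Let $C(v)$ be the set of nodes reachable from $v$. If $v\in X\subseteq U$ and $X$ has in-degree $j$, then only nodes of $X$ and edges induced by $X$ are reachable from $v$. Hence $C(v)\subseteq X$.

Conversely, suppose that $r\notin C(v)$. The reachable edges form a connected graph on $C(v)$. In the cycle matroid, the reachable edges of $T_{i+1}$ span those of $T_i$, and those of $T_1$ span the reachable spare edges. So every tree is connected on $C(v)$. No spare edge enters $C(v)$, and therefore its in-degree is $j$.

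The sets sought thus correspond to the strong components of the auxiliary digraph that contain a node of $U$ and from which no further node of $U+r$ is reachable.

To keep the auxiliary digraph small, root each tree. Introduce a vertex for each upward path whose length is a power of two, pointing to the two halves of that path. Every tree path is a union of $O(\log\mu)$ such paths. Since $j|U|\le\mu$, the resulting digraph has size $O(\mu\log\mu)$. •

### 3.1 Computing the parts

The following procedure has two versions, a **full sweep** and a **pivot sweep**. To **mark** a node is to add $k$ new edges from $r$ to it.

**Algorithm for sweeping $U$**

Start with $D_U$ and the empty packing. For $j=0,\dots,k-1$, perform the following stage.

(P1) List the minimal nonempty subsets of $U$ of in-degree $j$ in the current digraph.

(P2) In a full sweep, mark all nodes of the listed sets. In a pivot sweep, mark one arbitrary node $s$ of each listed set. Call $s$ a **pivot** and denote its set by $X_s$.

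(P3) Compute a $(j+1)$-packing.

After (P2), every nonempty subset of $U$ has in-degree at least $j+1$, so (P3) is possible. By (1), the added edges at most double the size of the digraph. A sweep therefore takes $O(k\operatorname{vol}(U)\log m)$ time.

**Lemma 3.3.** *A full sweep lists exactly the parts of $U$. After a pivot sweep:*

*(a) each node lies in at most $k$ sets $X_s$;*

*(b) the pivots in $X_s-s$ belong to later stages than $s$;*

*(c) for each solid deficient $Z\subseteq U$ there is a pivot $s$ with $s\in Z\subseteq X_s$.*

*Proof.* A set $P$ listed in stage $j$ contains no node marked earlier. It is solid, and $\varrho(P)=j$. It also has the following property.

$(*)$ If a solid set $Z\subseteq U$ meets $P$ and contains no node marked before stage $j$, then $Z\subseteq P$.

Otherwise Lemma 2.1(a) would give $P\cup Z$ an in-degree below $j$ in the current digraph.

By $(*)$, the sets of one stage are disjoint, and (a) and (b) follow. At the end, every deficient subset of $U$ contains a marked node. Applying $(*)$ to an earliest marked node of $Z$ proves (c).

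In a full sweep all listed sets are disjoint, and by $(*)$ a solid subset of $U$ that meets one of them lies in the earliest one it meets. Hence the listed sets are parts. Every part contains a marked node, so every part is listed. •

### 3.2 Computing a gate

**Theorem 3.4.** *Let $P\subseteq U$ be solid and deficient, and let at most $\varrho(P)+1$ tokens be placed on its nodes. In $O(\operatorname{vol}(P)(k+\log m)\log m)$ time one can find a node $g\in P$ from which there are edge-disjoint paths in $D[P]$, one to each token. (Tokens on $g$ use paths of length zero.)*

*Proof.* Put $h:=\varrho(P)+1\le k$, and add tokens until there are exactly $h$. Add one more edge leaving $r$ to $D_P$. As $P$ is solid, every nonempty subset of $P$ now has in-degree at least $h$. Compute an $h$-packing, and let $H$ be the union of its trees.

We eliminate nodes one at a time. Throughout, we keep an $h$-packing $H$ on $P'+r$, where $P'$ is the set of remaining nodes. Exactly $h$ edges leave $r$, so $r$ is a leaf of every tree. All tokens lie on $P'$, and $b(v)$ denotes their number on $v$.

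Suppose that $|P'|\ge2$. Since

$$\sum_{v\in P'}\bigl(\delta_H(v)+b(v)\bigr)=(h|P'|-h)+h=h|P'|,$$

there is a node $v\in P'$ with

$$\delta_H(v)+b(v)\le h.\tag{2}$$

We first redistribute the edges among the trees. Let $T,T'$ be two of the trees and let $e\in T$. The $T'$-path between the ends of $e$ has an edge $f$ joining the two components of $T-e$. Then $T-e+f$ and $T'-f+e$ are both spanning trees. We call this operation *moving $e$ to $T'$*. It does not change $H$.

If a tree $T$ has at least two edges leaving $v$, then by (2) some tree $T'$ has none. Move one of these edges to $T'$. The edge received in return does not leave $v$. After at most $h$ moves, every tree has at most one edge leaving $v$.

Next, suppose that some tree $T'$ has no edge entering $v$. Then its only edge at $v$ is an edge $vw$, and some other tree $T$ has at least two edges entering $v$. Choose one of these, say $e$, that is not on the $T$-path from $v$ to $w$, and move it to $T'$. The edge received in return is not $vw$, because $v$ and $w$ lie in the same component of $T-e$. So that edge is not incident with $v$. After at most $h$ such moves, every tree has exactly one edge entering $v$ and at most one leaving it.

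Now remove $v$.

- In a tree with edges $uv$ and $vw$, replace them by a new edge $uw$.
- In a tree whose only edge at $v$ is $uv$, delete this edge. Here $u\ne r$, because $r$ and $v$ are both leaves and the tree has at least three nodes.

By (2), at least $b(v)$ trees are of the second kind. Send the tokens of $v$ backwards along distinct deleted edges. The result is an $h$-packing on $P'-v+r$, with $h$ edges leaving $r$.

Let $g$ be the last remaining node. At all times, the edges of $H$ with tail in $P'$ stand for edge-disjoint directed walks of $D[P]$. An edge used by a token is deleted at once. All tokens end on $g$, so their reversed routes contain the required paths.

For the running time, note that $\delta_H(u)+b(u)$ never increases. The nodes satisfying (2) can thus be kept in a list. Store the trees as dynamic trees [16], with reversal and selection by position on a path. The edge $f$ of a move is then found in amortized $O(\log^2m)$ time, by bisecting the $T'$-path while keeping its ends in different components of $T-e$. By (1), there are at most $2h|P|\le2\operatorname{vol}(P)$ moves. The initial packing costs $O(k\operatorname{vol}(P)\log m)$. •

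Let $P\subseteq B\subseteq U$, where $P$ is solid and deficient, and let $s\in B-P$. A node $g\in P$ is a **gate of $P$ towards $s$** (in $B$) if it belongs to every solid $Z\subseteq B$ such that

$$s\in Z,\qquad Z\cap P\neq\emptyset,\qquad\varrho(Z)\le\varrho(P).$$

**Corollary 3.5.** *A gate exists and can be found in $O(\operatorname{vol}(B)(k+\log m)\log m)$ time.*

*Proof.* Use augmenting paths in $D[B]$ to find as many edge-disjoint paths from $P$ to $s$ as possible, stopping at $\varrho(P)+1$. Let $t$ be their number. Shorten the paths so that each has only its first node in $P$, and put a token on that node. Theorem 3.4 gives a node $g\in P$ with $t$ edge-disjoint paths to $s$ in $D[B]$.

Suppose that a set $Z$ as above avoids $g$. Then $t\le\varrho(Z)\le\varrho(P)$, so the search for paths stopped at a cut. That is, some $W\subseteq B-P$ containing $s$ has in-degree $t$ in $D[B]$. The set $Z$ meets $W$ and is not included in it. By Lemma 2.1(c) and (a), $W\cup Z$ has in-degree below $t$ in $D[B]$. But $W\cup Z$ contains $s$ and avoids $g$, a contradiction. •

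## 4 Computing a minimum transversal and a maximum matching

Write $p(X):=k-\varrho(X)$ for the deficiency of $X$. The next observation is used both to split the problem and to count the steps of the algorithm.

**Lemma 4.1.** *Let $C_1,\dots,C_t$ be disjoint sets, and suppose that each $Z\cap C_i$ is nonempty and not deficient. Then*

$$p(Z\cup C_1\cup\dots\cup C_t)\ge p(Z)+\sum_{i=1}^t p(C_i).$$

*Proof.* Add the sets $C_i$ to $Z$ one at a time. The current union meets the next set $C_i$ in $Z\cap C_i$, and $p(Z\cap C_i)\le0$. By submodularity of $\varrho$, the deficiency grows by at least $p(C_i)$. •

### 4.1 Splitting into blocks

**Theorem 4.2.** *In $O(k\operatorname{vol}(U)(k+\log m))$ time one can find disjoint subsets of $U$, called **blocks**, such that*

*(a) every minimal deficient subset of $U$ lies in a block;*

*(b) disjoint nonempty subsets of one block have total deficiency at most $k$.*

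*Proof.* Run a pivot sweep and set $x:=0$. Treat the pivots in the reverse order of marking. For a pivot $s$, put

$$x(s):=\max\bigl\{0,\ k-\min\{\varrho(X)+x(X):s\in X\subseteq X_s\}\bigr\}.$$

If this value is positive, keep a minimizer $N_s$. The computation needs at most $k$ augmenting paths in $D_{X_s}$, with additional edges $rv$ of capacity $x(v)$. By Lemma 3.3(a), all pivots together take $O(k^2\operatorname{vol}(U))$ time.

The final vector satisfies

$$x(X)\ge p(X)\qquad\text{for all nonempty }X\subseteq U.\tag{3}$$

For solid deficient sets this follows from Lemma 3.3(c). Any other deficient set includes a solid set of at least the same deficiency.

Call a set tight if it satisfies (3) with equality. Each $N_s$ is tight, because by Lemma 3.3(b) the vector does not change on $X_s$ after $s$ has been treated. By submodularity and (3), the union of two intersecting tight sets is tight. Let the blocks be the unions of the connected components of the family $\{N_s:x(s)>0\}$. They are disjoint and tight, and they cover the support of $x$.

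A block $B$ has $x(B)=p(B)\le k$, so (3) gives (b).

For (a), suppose that a minimal deficient set $Z$ lies in no block. Let $B_1,\dots,B_t$ be the blocks meeting it, and let $W:=Z\cup B_1\cup\dots\cup B_t$. Each $Z\cap B_i$ is a proper subset of $Z$ and hence is not deficient. Lemma 4.1 gives

$$p(W)\ge p(Z)+\sum_i x(B_i)>x(W),$$

contrary to (3). •

By (a), the blocks can be solved independently.

### 4.2 Solving one block

Fix a block $B$, and start with empty $R$ and $\mathcal M$. A set is **open** if it is a solid deficient subset of $B-R$ for the current $R$.

**Algorithm for a block**

INPUT: A block $B$.
OUTPUT: A set $R\subseteq B$ such that $B-R$ is clean, and a family $\mathcal M$ of $|R|$ disjoint solid deficient subsets of $B$.

(B) While $B-R$ has a part $Q$, choose any $s\in Q$ and call CLEAR$(Q,s)$.

The procedure CLEAR$(Q,s)$ has two steps.

(C1) While some part $P$ of $B-R-s$ meets $Q$, compute a gate $g$ of $P$ towards $s$ and call CLEAR$(P,g)$.

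(C2) If $Q-R$ has a part $Z$, add $s$ to $R$ and $Z$ to $\mathcal M$.

The set $P$ in (C1) need not be a subset of $Q$. Progress is measured by in-degree instead.

**Lemma 4.3.** *During a call CLEAR$(Q,s)$, every open set $Z$ that meets $Q$ and has $\varrho(Z)\le\varrho(Q)$ contains $s$. In particular, $\varrho(P)>\varrho(Q)$ in (C1).*

*Proof.* The family of open sets only shrinks, so it is enough to check the claim when the call starts.

For a call from (B), an open set $Z$ meeting the part $Q$ lies in $Q$. As $Q$ is solid, $\varrho(Z)\le\varrho(Q)$ forces $Z=Q$.

Consider a call CLEAR$(P,g)$ from (C1), and an open set $Z$ meeting $P$ with $\varrho(Z)\le\varrho(P)$. If $s\in Z$, then $g\in Z$ because $g$ is a gate. Otherwise $Z\subseteq B-R-s$. Then $Z$ lies in the part $P$, and $Z=P$ as before. •

**Lemma 4.4.** *When CLEAR$(Q,s)$ returns, $Q-R$ is clean. The algorithm terminates with a correct output.*

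*Proof.* After (C1), every open set meeting $Q$ contains $s$. Indeed, one avoiding $s$ would lie in a part of $B-R-s$ that meets $Q$. If (C2) finds no part, then $Q-R$ is clean. If it finds a part $Z$, then $s\in Z$, and once $s$ is added to $R$ no open set meets $Q$. Again $Q-R$ is clean.

In the second case, no set that is open later meets $Z$. Every member of $\mathcal M$ is open when it is found, so the members are disjoint. Each comes with one new node of $R$.

The recursion has depth at most $k$ by Lemma 4.3. Every completed call enlarges $R$, since $Q$ is open at its start. So the algorithm stops, and then $B-R$ is clean. •

**Theorem 4.5.** *The number of calls of CLEAR is at most $k(1+\ln k)$.*

*Proof.* Fix $j<k$. Let $Q_1,\dots,Q_t$ be the first arguments, in order of time, of the calls with $\varrho(Q)=j$. By Lemma 4.3, each of these calls returns before the next begins. Let $R_i$ be the set $R$ when the $i$-th returns. Then $Q_i-R_i$ is clean, and $Q_{i+1},\dots,Q_t$ avoid $R_i$.

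Put $\mathcal C_{t+1}:=\emptyset$. For $i=t,\dots,1$, obtain $\mathcal C_i$ from $\mathcal C_{i+1}$ by adding $Q_i$ and merging it with all members that it meets. Thus $\mathcal C_i$ is a partition of $Q_i\cup\dots\cup Q_t$.

A member of $\mathcal C_{i+1}$ can meet $Q_i$ only within the clean set $Q_i-R_i$. By Lemma 4.1, each step therefore raises the total deficiency by at least $p(Q_i)=k-j$. Theorem 4.2(b), applied to $\mathcal C_1$, gives $t(k-j)\le k$. Summing $k/(k-j)$ over $j=0,\dots,k-1$ proves the theorem. •

### 4.3 Making the sets minimal

Theorem 2.3 requires minimal deficient sets, whereas the members of $\mathcal M$ are so far only solid.

**Claim 4.6.** *A minimal deficient subset of a solid deficient set $Z\subseteq U$ can be found in $O(k^2\operatorname{vol}(Z)\log m)$ time.*

*Proof.* We show how to find a deficient proper subset $Y$ of $Z$, if there is one, in $O(k\operatorname{vol}(Z)\log m)$ time. We then replace $Z$ by a part of $Y$ and repeat. Each replacement raises $\varrho(Z)$, so there are at most $k$ rounds.

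Fix $v\in Z$. A full sweep of $Z-v$ finds such a $Y$ avoiding $v$, if one exists.

For subsets containing $v$, let $j:=\varrho(Z)$. As $Z$ is solid, $D_Z$ has $j$ edge-disjoint paths from $r$ to $v$, and they use all edges leaving $r$. Reverse these paths and delete $r$. In the resulting digraph, every $Y\subseteq Z$ containing $v$ has in-degree $\varrho(Y)-j$. So we need a nonempty subset $Z-Y$ of $Z-v$ with out-degree below $k-j$. A sweep of the reverse of this digraph, with root $v$ and demand $k-j$, finds one if it exists. By (1), this sweep also works on $O(\operatorname{vol}(Z))$ edges. •

## 5 Arbitrary capacities and demands

We now allow capacities and solve the in-problem with at most $4|U|$ flow computations. In the next two lemmas, $\lambda$ and $\varrho$ refer to $D[U]$. By Lemma 2.1(c), solid subsets of $U$ stay solid there.

**Lemma 5.1.** *With $2(|U|-1)$ flow computations and $O(|U|^2)$ further time, $U$ can be ordered so that $\lambda(u,v)\ge\lambda(v,u)$ whenever $u$ precedes $v$.*

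*Proof.* Let $\kappa(u,v):=\min\{\lambda(u,v),\lambda(v,u)\}$. This is the least in-capacity of a set containing exactly one of $u,v$. Hence $\kappa(u,w)\ge\min\{\kappa(u,v),\kappa(v,w)\}$.

Insert the nodes one by one as the leaves of a binary tree. Each inner vertex stores a set $X$ containing all its left leaves and none of its right leaves. We maintain that its value $\varrho(X)$ equals $\kappa(u,w)$ for every left leaf $u$ and right leaf $w$. By the inequality above, the values do not decrease downwards.

To insert $v$, descend to a leaf $u$, going left exactly when $v$ is in the stored set. Two flow computations give a set $X$ attaining $c:=\kappa(u,v)$. Let $z$ be the highest vertex of the descent that is $u$ or has value above $c$. Every leaf $w$ under $z$ is on the same side of $X$ as $u$, and so $\kappa(v,w)=c$. In the place of $z$, put a new vertex storing $X$, with children $z$ and $v$ in the appropriate order.

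A higher vertex has a value $c'\le c$. For a leaf $w$ on its other side, $\kappa(v,w)\ge\min\{c,c'\}=c'$, and its stored set gives equality. So the invariant is kept.

Finally, read the leaves from left to right. If $u$ precedes $v$ and $X$ is stored at their lowest common ancestor, then $\lambda(v,u)\le\varrho(X)=\kappa(u,v)\le\lambda(u,v)$. •

**Lemma 5.2.** *Let $P,Z\subseteq U$ be intersecting solid sets, with first nodes $q$ and $z$ in this order of $U$. If $z$ precedes $q$, then $q\in Z$.*

*Proof.* Suppose that $q\notin Z$, and note that $z\notin P$. Put $\alpha:=\lambda(q,z)$. Then $\alpha\le\lambda(z,q)$ and $\alpha\le\varrho(Z)$.

A set of in-capacity $\alpha$ containing $z$ and avoiding $q$ must include $Z$, by Lemma 2.1(a). Hence each $y\in P\cap Z$ satisfies $\lambda(y,q)\le\lambda(q,y)\le\alpha$. Choose a set $W_y$ containing $q$ and avoiding $y$ with $\varrho(W_y)\le\alpha$. By Lemma 2.1(a) again, $\varrho(W_y\cup P)<\alpha\le\lambda(z,q)$. Therefore $z\in W_y$.

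The sets $Z$, $P$ and $W_y$ ($y\in P\cap Z$) have no common node. Let $X_1,\dots,X_h$ be a minimal subfamily with this property. It contains $Z$, the only member avoiding $q$, and $P$, the only member avoiding $z$. Say $X_1=Z$ and $X_2=P$. Since these two intersect, $h\ge3$.

The sets $Y_i:=\bigcap_{j\ne i}X_j$ are nonempty and pairwise disjoint. An edge entering some $Y_i$ also enters some $X_j$, so

$$\sum_i\varrho(Y_i)\le\sum_i\varrho(X_i)\le\varrho(P)+(h-1)\varrho(Z).$$

However, $Y_1$ is a proper subset of $P$, as it avoids $P\cap Z$. For $i\ge2$, $Y_i$ is a proper subset of $Z$, as it avoids the nonempty set $X_i\cap Z$. Solidity of $P$ and $Z$ now gives the opposite strict inequality. •

**Algorithm for the capacitated in-problem**

(O1) Order $U$ by Lemma 5.1, and set $R:=\emptyset$.

(O2) Take the nodes $v$ from last to first. Let $L$ be the set of nodes after $v$ that are not in $R$. With one flow computation, find the smallest minimizer $Z_v$ of $\varrho_D$ over the sets $X$ with $v\in X\subseteq L+v$. If $Z_v$ is deficient, add $v$ to $R$.

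(O3) For each $v\in R$, start from $S:=Z_v$ and examine each $u\in Z_v-v$ once. Delete $u$ from $S$ if $S-u$ is not clean. Put the final set $S$ into $\mathcal M$.

**Theorem 5.3.** *This algorithm solves the in-problem with at most $4|U|$ flow computations, each on $O(\operatorname{vol}(U))$ edges, and $O(|U|\operatorname{vol}(U))$ further time.*

*Proof.* By induction, $L$ is always clean, and so is $U-R$ at the end.

For $v\in R$, the set $Z_v$ is solid. Its proper subsets containing $v$ have larger in-capacity by its choice, and those avoiding $v$ are not deficient. Its first node is $v$. If $v\in R$ precedes $w\in R$, then $w\notin Z_v$, so $Z_v\cap Z_w=\emptyset$ by Lemma 5.2.

All deficient subsets of $Z_v$ contain $v$, so each test in (O3) is one flow computation. By disjointness there are at most $|U|$ tests. The final set $S$ is not clean, but deleting any one node makes it clean. It is therefore a minimal deficient set. •

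## 6 Running time and conclusions

Steps (S1)–(S4) solve one-sided problems on sets of total size $O(n)$ and total volume $O(m)$. It remains to add up their costs.

*Proof of Theorem 1.2.* Consider the in-problem for $U$. If $U$ is nonempty after the deficient singletons are removed, then $k\le m$. There are three phases.

1. Finding the blocks takes $O(k\operatorname{vol}(U)(k+\log m))$ time.
2. By Theorem 4.5, a block $B$ needs $O(k\log(2k))$ sweeps and gate computations. Each costs $O(\operatorname{vol}(B)(k+\log m)\log m)$.
3. Making the disjoint members of $\mathcal M$ minimal takes $O(k^2\operatorname{vol}(U)\log m)$ time.

The blocks are disjoint, so the total is $O(k^2\operatorname{vol}(U)\log^2m)$. The same holds for an out-problem with $l$ in place of $k$. Theorem 2.3 completes the proof. •

*Proof of Theorem 1.3.* Combine Theorems 2.3 and 5.3. A maximum flow can be computed in $O(nm)$ time for arbitrary capacities [12, 14], and deterministically in $m^{1+o(1)}$ time for polynomially bounded integer capacities [4]. •

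*Proof of Corollary 1.4.* Choose the method separately for each one-sided problem, say with demand $k$. If $k\le m^{1/3}$, the algorithm of Section 4 takes $O(m^{2/3}\operatorname{vol}(U)\log^2m)$ time. Otherwise $|U|\le\operatorname{vol}(U)/m^{1/3}$ by (1), and the algorithm of Section 5 takes $m^{2/3+o(1)}\operatorname{vol}(U)$ time. The volumes sum to $O(m)$. •

### 6.1 Conclusion

For fixed demands, source location in uncapacitated digraphs is solved within a factor $O(\log^2m)$ of the time needed to read the input. The algorithm uses only augmenting paths and operations on spanning trees.

It also applies to integer capacities and demands. Replacing an edge of capacity $c$ by $\min\{c,K\}$ parallel edges preserves the deficient sets and gives the bound $O(K^3m\log^2(Km))$.

We have not obtained almost-linear time for unrestricted demands. For real capacities, the strongly polynomial bound $O(n^2m)$ saves a factor of at least $n$ over [1], but only a logarithmic factor over the bound quoted from [2].
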